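# A Short Proof of Underestimation in Switchback Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A switchback experiment alternates one system between treatment and control, so every interval inherits its starting state from the opposite policy. The main theorem of Blanchet, Glynn, Johari, Wu, and Xing (2026) gives the sign of the resulting distortion in monotone Markov models: the transient treatment effect is at most the average treatment effect (ATE). We give a shorter, self-contained proof. A one-line inequality shows that the expected deviation of the reward after a switch is monotone in time, and a monotone integrable function on the half-line has a fixed sign. The proof needs neither monotonicity of the solution to Poisson's equation nor a comparison of the two stationary distributions. The same method shows that the difference-in-means estimator underestimates the ATE for every interval length and washout. We also give a short derivation of the known bias and variance formulas for the Ornstein–Uhlenbeck model.

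## 1 INTRODUCTION

When the users of a platform share a resource, such as a pool of drivers, randomizing them individually can misstate the effect of a new policy. A *switchback experiment* instead moves the whole platform back and forth between the two policies. The usual difference-in-means (DM) estimator is then biased, because the system needs time to adjust after each switch.

Blanchet et al. (2026) determine the direction of this bias under monotone dynamics and rewards. They show that, for long intervals, the mean of the DM estimator is close to a *transient treatment effect* $\tilde\tau$. Their main result (their Theorem 2) is that $\tilde\tau$ never exceeds the ATE $\tau$.

**The Existing Proof.** For intervals of length $l$, the gap is $\tilde\tau-\tau=(\pi_0g_1-\pi_1g_0)/l$. Here $\pi_\kappa$ is the stationary distribution of policy $\kappa$, and $g_\kappa$ solves Poisson's equation for that policy. Once $g_\kappa$ is known to be well defined, the essential steps of the existing proof are these:

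1. Show that $g_\kappa$ is non-decreasing in the state (their Theorem 1).
2. Show that $\pi_1$ stochastically dominates $\pi_0$, using an ergodic limit and dominated convergence (their Lemma 3).
3. Verify that $\pi_\kappa g_\kappa=0$, and apply the ordering in step 2 to $g_0$ and $g_1$.

We know of no other proof of the theorem.

**Main Contributions.** We work with the expected reward as a function of *time*.

- **A Shorter Proof.** Let $P_t^\kappa$ be the transition kernels and $r_\kappa$ the rewards. Then
$$\pi_0P_t^1r_1=\pi_0P_s^0P_t^1r_1\le\pi_0P_{s+t}^1r_1 .$$
Thus $\pi_0g_1$ is a convergent integral of a non-decreasing function over $[0,\infty)$, and cannot be positive. This observation and its mirror image replace all three steps (Theorem 1).
- **Every Interval Length.** Blanchet et al. (2026) deduce underestimation by the DM estimator when $l$ exceeds a threshold. We remove the threshold and allow washout periods (Theorem 2).
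- **The Stylized Model.** We recover their Ornstein–Uhlenbeck (OU) formulas from one pathwise decomposition and one geometric series (Theorem 3).

**Related Work.** Three lines of work are relevant: (i) bias in Markovian experiments, (ii) monotone evolution in time, and (iii) comparison of Markov processes.

The model, the inequality $\tilde\tau\le\tau$, and the OU formulas are due to Blanchet et al. (2026). Their step 1 adapts a result of Glynn and Infanger (2022). Their step 2 begins with $\pi_0f=\pi_0P_s^0f\le\pi_0P_s^1f$ and lets $s\to\infty$. We borrow this inequality, but take $f=P_t^1r_1$ and keep $s$ finite. Johari et al. (2024) use stochastic monotonicity to find the sign of the finite-sample bias in customer-randomized experiments. Hu and Wager (2022) study washout under geometric mixing.

It is classical that a monotone chain whose law initially moves upward continues to move upward; see Daley (1968), Keilson and Kester (1977), and the treatment of attractive systems in Liggett (1985, Chapter III). Kella and Mandjes (2020) prove related properties of transient means. We do not claim this device as new. Our observation is that, combined with integrability, it proves the switchback theorem by itself.

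The comparison used for Theorem 2 goes back to Kalmykov; see O'Brien (1972) and Kamae et al. (1977). We prove the case we need, and none of our proofs invokes a result from the works above.

## 2 SWITCHBACK EXPERIMENTS

This section recalls the setting of Blanchet et al. (2026). Section 2.1 gives the model, and Section 2.2 gives the design and the estimator.

### 2.1 The Markov Chain Model

**Notation.** The state space $\mathcal X\subseteq\mathbb R$ is a Borel set. We write $\nu f=\int f\,d\nu$, and let $\mathcal M$ be the set of bounded non-decreasing functions on $\mathcal X$.

**Two Chains.** Control ($\kappa=0$) and treatment ($\kappa=1$) have Markov transition semigroups $(P_t^\kappa)_{t\ge0}$, jointly measurable in time and state. Their stationary distributions satisfy $\pi_\kappa P_t^\kappa=\pi_\kappa$.

**Assumption 1** (Stochastic monotonicity)**.** *If $f\in\mathcal M$, then $P_t^\kappa f\in\mathcal M$ for all $t\ge0$ and both $\kappa$.*

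This is equivalent to the original requirement that $P_t^\kappa(x,(s,\infty))$ be non-decreasing in $x$ for each $s\in\mathcal X$. Indeed, each $f\in\mathcal M$ is a constant plus an integral of indicators of sets $\{f>u\}$. Each such set is either $\mathcal X$ or a decreasing limit of sets $(s,\infty)\cap\mathcal X$ with $s\in\mathcal X$.

**Assumption 2** (Stochastic dominance)**.** *If $f\in\mathcal M$, then $P_t^0f\le P_t^1f$ for all $t\ge0$.*

**Assumption 3** (Mixing)**.** *There are constants $C\ge1$ and $\lambda_0,\lambda_1>0$ with $\|P_t^\kappa(x,\cdot)-\pi_\kappa\|_{\rm TV}\le Ce^{-\lambda_\kappa t}$ for all $x$, $t$, and $\kappa$.*

**Assumption 4** (Monotone rewards)**.** *The reward rates $r_0,r_1$ are non-decreasing, and $|r_\kappa|\le M$.*

The original Assumption 4 also requires $r_0\le r_1$, which we do not need.

**Treatment Effect.** The ATE is $\tau:=\pi_1r_1-\pi_0r_0$.

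### 2.2 Design and Estimation

Fix an interval length $l>0$, a number of cycles $n\ge1$, and a washout proportion $\rho\in[0,1)$. Let $w:=(1-\rho)l$.

**Definition 1** (Switchback process)**.** *For $t\in[kl,(k+1)l)$, set $\kappa(t)=1$ if $k$ is even and $\kappa(t)=0$ if $k$ is odd. The switchback process $X$ follows policy $\kappa(t)$ at time $t$.*

**Definition 2** (Difference-in-means)**.** *The DM estimator is*
$$\hat\tau_{n,\rho}:=\frac1n\sum_{k=0}^{2n-1}(-1)^kI_k,\qquad I_k:=\frac1w\int_{(k+\rho)l}^{(k+1)l}r_{\kappa(t)}(X_t)\,dt .$$

## 3 THE SIGN OF THE BIAS

Section 3.1 defines the transient treatment effect. Section 3.2 states the main theorem, and Section 3.3 applies it to the estimator. The proofs are in Appendix A.

### 3.1 Transient Treatment Effect

Assumptions 3 and 4 give
$$|P_t^\kappa r_\kappa(x)-\pi_\kappa r_\kappa|\le2MCe^{-\lambda_\kappa t}. \tag{1}$$
We may therefore define
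$$g_\kappa(x):=\int_0^\infty\big(P_t^\kappa r_\kappa(x)-\pi_\kappa r_\kappa\big)\,dt,\qquad \delta_\tau:=\frac{\pi_0g_1-\pi_1g_0}{l}.$$
The quantity $\delta_\tau$ is the *estimand discrepancy*, and the transient treatment effect is $\tilde\tau:=\tau+\delta_\tau$.

Our proof concerns the two *response curves*
$$h_1(t):=\pi_0P_t^1r_1-\pi_1r_1,\qquad h_0(t):=\pi_1P_t^0r_0-\pi_0r_0 .$$
Thus $h_\kappa(t)$ is the expected deviation of the reward at time $t$ after switching to policy $\kappa$ from the other policy's steady state.

### 3.2 Systematic Underestimation

The following statement contains Theorem 2 and Remark 7 of Blanchet et al. (2026).

**Theorem 1.** *Under Assumptions 1–4, $h_1$ is non-decreasing, $h_0$ is non-increasing, and $h_1\le0\le h_0$. Consequently $\pi_0g_1\le0\le\pi_1g_0$, and for every $l>0$,*
$$\delta_\tau\le0,$$
*with equality exactly when $\pi_0g_1=\pi_1g_0=0$.*

**Remark 1.** *The proof uses mixing only for the absolute convergence of the double integrals $\pi_0g_1$ and $\pi_1g_0$. It therefore works even in models where the stationary distributions are not ordered. For example, on $\{0,1,2\}$, let control freeze the state and let treatment only move $0$ to $1$, at unit rate. Take $\pi_0$ uniform on $\{0,2\}$, $\pi_1$ the point mass at $1$, $r_0=0$, and $r_1(x)=\mathbf 1\{x\ge1\}$. The two distributions are incomparable, yet the proof applies, and $\delta_\tau=-1/(2l)$.*

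**Remark 2.** *The original proof uses Assumptions 1–4. The original statement instead refers to the hypotheses of two auxiliary results. Read literally, these allow unbounded non-decreasing rewards, provided that they are $\pi_\kappa$-integrable and*
$$\int_0^\infty P_t^\kappa|r_\kappa-\pi_\kappa r_\kappa|(x)\,dt<\infty\quad\text{for all }x\text{ and both }\kappa. \tag{2}$$
*Under Assumptions 1–3, the inequalities $\pi_0g_1\le0\le\pi_1g_0$ hold for these rewards too. The case is degenerate, since (2) forces $r_\kappa$ to be constant $\pi_\kappa$-almost everywhere. Appendix A.2 covers it for completeness.*

### 3.3 Underestimation at Every Interval Length

Theorem 1 gives the sign of the response at each instant. We can therefore pass to the estimator without approximating its mean by $\tilde\tau$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $l>0$, $n\ge1$, and $\rho\in[0,1)$.*

*(i) If $X_0\sim\pi_0$, then $\mathbb E[\hat\tau_{n,\rho}]\le\tau$. The inequality is strict if $\rho=0$ and $\pi_0g_1<0$.*

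*(ii) For an arbitrary initial distribution,*
$$\mathbb E[\hat\tau_{n,\rho}]\le\tau+\frac{2MC}{nw}\Big(\frac1{\lambda_0}+\frac1{\lambda_1}\Big).$$

**Remark 3.** *Section 3.3 of Blanchet et al. (2026) obtains the strict inequality when $\rho=0$, $\pi_0g_1<0<\pi_1g_0$, and $l$ exceeds a threshold. Part (i) contains this conclusion. Their approximation bounds also control the size of the bias, which is a separate question.*

## 4 THE ORNSTEIN–UHLENBECK MODEL

This section is independent of Section 3. Let $r_0(x)=r_1(x)=x$ and
$$dX_t=-\theta\,(X_t-\mu_{\kappa(t)})\,dt+\sigma\,dW_t,$$
where $W$ is a standard Brownian motion, $\theta,\sigma>0$, and $\mathbb E[X_0^2]<\infty$. Here $\tau=\mu_1-\mu_0$.

**Variance Estimation.** Let $\Pi$ be the orthogonal projection on $\mathbb R^{2n}$ that centers the even coordinates and the odd coordinates at their respective averages. The Huber–White estimator of $n\operatorname{Var}(\hat\tau_{n,\rho})$ is
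$$\hat s^2_{n,\rho}:=\frac1n\,\|\Pi(I_0,\dots,I_{2n-1})\|^2 .$$

The next statement is Theorems 3 and 4 of Blanchet et al. (2026). Its proof, in Appendix B, avoids their finite-horizon sums of nonstationary covariances.

**Theorem 3.** *As $n\to\infty$,*
$$\mathbb E[\hat\tau_{n,\rho}]-\tau\to B,\qquad \mathbb E[\hat s^2_{n,\rho}]\to V_{\rm Interval},$$
$$n\operatorname{Var}(\hat\tau_{n,\rho})\to V:=V_{\rm Interval}+V_{\rm Intra}-V_{\rm Inter},$$
*and $\sqrt n\,(\hat\tau_{n,\rho}-\tau-B)\Rightarrow\mathcal N(0,V)$, where*
$$B=-\frac{2\tau\,(e^{-\rho\theta l}-e^{-\theta l})}{\theta w\,(1+e^{-\theta l})},\qquad V_{\rm Interval}=\frac{2\sigma^2}{\theta^3w^2}\big(\theta w-1+e^{-\theta w}\big),$$
$$V_{\rm Inter}=\frac{2\sigma^2}{\theta^3w^2}\,\frac{(e^{\theta l}-e^{\rho\theta l})^2}{e^{2\theta l}-1}\,e^{-\rho\theta l},\qquad V_{\rm Intra}=e^{-\theta l}\,V_{\rm Inter}.$$
*In particular, $V<V_{\rm Interval}$, and $B<0$ whenever $\tau>0$.*

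## 5 CONCLUSION

After a switch from steady state, the expected reward of a monotone system moves in one direction. Its deviation from the new steady-state value is integrable, so it cannot overshoot that value. This proves the underestimation theorem. A comparison with the experiments that never switch then gives the sign of the DM bias at every interval length.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

*Proof.* Let $s,t\ge0$. Since $P_t^\kappa r_\kappa\in\mathcal M$ by Assumption 1, stationarity and Assumption 2 give
$$\pi_0P_t^1r_1=\pi_0P_s^0(P_t^1r_1)\le\pi_0P_s^1(P_t^1r_1)=\pi_0P_{s+t}^1r_1,$$
$$\pi_1P_t^0r_0=\pi_1P_s^1(P_t^0r_0)\ge\pi_1P_s^0(P_t^0r_0)=\pi_1P_{s+t}^0r_0 .$$
So $h_1$ and $-h_0$ are non-decreasing. They are integrable on $[0,\infty)$ by (1), so neither takes a positive value. By Fubini's theorem,
$$\pi_0g_1=\int_0^\infty h_1(t)\,dt\ \le\ 0\ \le\ \int_0^\infty h_0(t)\,dt=\pi_1g_0 .$$
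This gives $\delta_\tau\le0$ and the equality case. □

### A.2 Proof of Remark 2

*Proof.* Put $\bar r_\kappa=r_\kappa-\pi_\kappa r_\kappa$ and $f=\min(|\bar r_\kappa|,1)$. The function $t\mapsto P_t^\kappa f(x)$ is integrable by (2) and tends to $\pi_\kappa f$ by Assumption 3. Hence $\pi_\kappa f=0$, so $\bar r_\kappa=0$ holds $\pi_\kappa$-almost everywhere.

Apply Theorem 1 to the bounded non-decreasing rewards $\varphi_1=\min(\bar r_1^+,1)$ and $\varphi_0=-\min(\bar r_0^-,1)$. Since $\pi_\kappa\varphi_\kappa=0$, it gives
$$\pi_0P_t^1\varphi_1\le0\le\pi_1P_t^0\varphi_0 .$$
As $\varphi_1\ge0\ge\varphi_0$, both sides vanish. Thus $\pi_0P_t^1\bar r_1^+=\pi_1P_t^0\bar r_0^-=0$ for all $t$. By Tonelli's theorem, $g_1\le0$ holds $\pi_0$-almost everywhere and $g_0\ge0$ holds $\pi_1$-almost everywhere. Therefore $\pi_0g_1\le0\le\pi_1g_0$, with infinite values allowed. □

### A.3 Proof of Theorem 2

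*Proof.* Let $X_0\sim\nu$ and $f\in\mathcal M$. For either $\kappa$ and all $s,u\ge0$, Assumptions 1 and 2 give
$$P_s^\kappa P_u^1f\le P_{s+u}^1f,\qquad P_s^\kappa P_u^0f\ge P_{s+u}^0f .$$
By the Markov property, $\mathbb E[f(X_t)]=\nu P_{s_1}^{\kappa_1}\cdots P_{s_m}^{\kappa_m}f$ with $s_1+\dots+s_m=t$. Applying the two inequalities from right to left yields
$$\nu P_t^0f\le\mathbb E[f(X_t)]\le\nu P_t^1f .$$
Let $A_\kappa$ be the set of times retained under policy $\kappa$, which has total length $nw$. Using the upper bound for $r_1$ and the lower bound for $r_0$, we obtain
$$nw\,\big(\mathbb E[\hat\tau_{n,\rho}]-\tau\big)\le\int_{A_1}(\nu P_t^1r_1-\pi_1r_1)\,dt-\int_{A_0}(\nu P_t^0r_0-\pi_0r_0)\,dt .$$
Part (ii) now follows from (1).

If $\nu=\pi_0$, the right side equals $\int_{A_1}h_1$, which is non-positive by Theorem 1. Suppose that $\rho=0$ and this integral vanishes. Then $h_1=0$ almost everywhere on $[0,l)\subseteq A_1$. Being non-decreasing and non-positive, $h_1$ then vanishes on $(0,\infty)$, so $\pi_0g_1=0$. This proves (i). □

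## B Proofs for Section 4

### B.1 Proof of Theorem 3

*Proof.* Put $a=e^{-\theta l}$ and
$$c=\frac1w\int_{\rho l}^le^{-\theta u}\,du=\frac{e^{-\rho\theta l}-a}{\theta w}\in(0,1).$$

**Decomposition.** For $t\in[kl,(k+1)l)$, define
$$m(t)=\mu_{\kappa(t)}-(-1)^k\frac{\tau}{1+a}\,e^{-\theta(t-kl)} .$$
This function is continuous and $2l$-periodic, and it satisfies $m'=-\theta(m-\mu_{\kappa(t)})$ between switches. Let $Y$ solve $dY_t=-\theta Y_t\,dt+\sigma\,dW_t$, with $Y_0\sim\mathcal N(0,\sigma^2/(2\theta))$ independent of $W$. Then $Y$ is a stationary centered Gaussian process with covariance $\frac{\sigma^2}{2\theta}e^{-\theta|t-s|}$.

Subtracting the equations for $m$ and $Y$ from the equation for $X$ gives
$$X_t=m(t)+Y_t+e^{-\theta t}\xi,\qquad \xi:=X_0-m(0)-Y_0\in L^2 .$$
Let $U_k$ be the average of $Y$ over the $k$th retained window. Averaging the last display,
$$I_k=\mu_{\kappa(kl)}-(-1)^k\frac{c\tau}{1+a}+U_k+ca^k\xi. \tag{3}$$
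Since $B=-2c\tau/(1+a)$, it follows that
$$\sqrt n\,(\hat\tau_{n,\rho}-\tau-B)=S_n+R_n,\qquad S_n:=\frac1{\sqrt n}\sum_{k=0}^{2n-1}(-1)^kU_k,\qquad |R_n|\le\frac{|\xi|}{\sqrt n}. \tag{4}$$

**Bias and variance.** The sequence $(U_k)$ is stationary, with covariances
$$\gamma_j=\frac{\sigma^2}{2\theta w^2}\int_0^w\!\!\int_0^we^{-\theta|jl+v-u|}\,du\,dv .$$
For $j=0$ this gives $2\gamma_0=V_{\rm Interval}$. For $j\ge1$ we have $jl+v-u\ge0$, so the integral factors:
$$\gamma_j=Ka^j,\qquad K=\frac{\sigma^2}{2\theta^3w^2}\,e^{\theta w}(1-e^{-\theta w})^2 .$$
Hence
$$\operatorname{Var}(S_n)=2\gamma_0+4K\sum_{j=1}^{2n-1}\Big(1-\frac j{2n}\Big)(-a)^j\ \longrightarrow\ 2\gamma_0+\frac{4Ka^2}{1-a^2}-\frac{4Ka}{1-a^2}.$$
Substituting $w=(1-\rho)l$ shows that $4Ka/(1-a^2)=V_{\rm Inter}$, so this limit is $V$. In (4), $S_n$ is centered Gaussian and $R_n\to0$ in $L^2$. This proves the limits for the mean, variance, and distribution of $\hat\tau_{n,\rho}$.

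**Variance estimator.** Write $U=(U_0,\dots,U_{2n-1})$. The deterministic part of (3) depends only on the parity of $k$, so $\Pi$ annihilates it. The last term of (3) has Euclidean norm at most $|\xi|/\sqrt{1-a^2}$. Thus $\hat s_{n,\rho}-n^{-1/2}\|\Pi U\|\to0$ in $L^2$. Finally, by stationarity and summability of $(\gamma_j)$,
$$\frac1n\,\mathbb E\|\Pi U\|^2=2\gamma_0-2\operatorname{Var}\Big(\frac1n\sum_{i=0}^{n-1}U_{2i}\Big)\longrightarrow2\gamma_0 .$$
Therefore $\mathbb E[\hat s^2_{n,\rho}]\to V_{\rm Interval}$. □
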